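# The worst-case rate of normal approximation for smooth even functions of sums of bounded random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaunt and Reinert showed that the normal approximation of an even function of a normalised sum of $n$ independent random vectors has error $O(n^{-1})$, for any covariance matrix, given six derivatives and suitable growth and moment conditions. We determine what is possible with fewer derivatives. For centred summands in the Euclidean unit ball of $\mathbb R^d$, and even functions in the unit ball of the Hölder class of order $s\in[3,6]$, the worst-case error has exact order
$$\min\{d^{(6-s)/4}n^{-1},\ n^{-s/6}\}$$
for all $n$ and $d$, with constants depending only on $s$. So six derivatives are needed for a dimension-free $n^{-1}$ rate. With three derivatives, evenness improves the worst-case rate $n^{-1/2}$ exactly when $d=o(n^{2/3})$. We also find the exact order for $2<s<3$, and compare with the case of vanishing third moments. For $4\le s\le6$, the upper bound extends to summands with fourth moments at most one, and to the remainder of the one-term Edgeworth expansion of functions that need not be even.

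## 1. Introduction

In this paper, we ask how far the general approximation theorems of Gaunt and Reinert [6] can be improved. Those theorems concern $\mathbb Eh(g(\mathbf W))$, where $\mathbf W$ is a normalised sum of independent random vectors whose covariance may be singular. They give three rates:

- $n^{-1/2}$ with three derivatives ([6], Theorem 2.2);
- $n^{-1}$ with four derivatives if all third moments vanish, as for Friedman's statistic (Theorem 2.5);
- $n^{-1}$ with six derivatives if $g$ is even, as for Pearson's statistic (Theorem 2.4).

In one dimension, two derivatives suffice for even $g$ (see [8]), so one might hope that the sixth derivative is an artefact of the proof. We construct examples showing that it is not. For bounded summands and bounded derivatives, we also prove upper bounds that match these examples for every sample size and dimension.

### 1.1 Smooth functions of sums of independent random vectors

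#### 1.1.1 Three worst-case errors

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent mean zero random vectors in $\mathbb R^d$, and let $\mathbf W=n^{-1/2}\sum_i\mathbf X_i$ have covariance matrix $\Sigma$. With $\mathbf Z$ an independent standard normal vector, put
$$\Delta(f)=\mathbb Ef(\mathbf W)-\mathbb Ef(\Sigma^{1/2}\mathbf Z).$$
Here $f$ plays the part of $h\circ g$. For $s=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$, let
$$[f]_s=\sup_{x\ne y}\frac{\|D^mf(x)-D^mf(y)\|}{|x-y|^\alpha},\qquad [f]_0=\sup|f|,\qquad \|f\|_s=\max\{[f]_0,[f]_s\}.$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the corresponding operator norm of a multilinear form. For smooth $f$ and integer $s$, we have $[f]_s=\sup\|D^sf\|$.

Let $\mathcal E_s^{\rm all}(n,d)$ be the supremum of $|\Delta(f)|$ over all such vectors with $|\mathbf X_i|\le1$ and all $f$ with $\|f\|_s\le1$. Define $\mathcal E_s^{\rm even}(n,d)$ by also requiring that $f$ be even. Define $\mathcal E_s^{\rm mom}(n,d)$ by requiring instead that $\mathbb EX_{ij}X_{ik}X_{il}=0$ for all indices.

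#### 1.1.2 Rates of convergence

Expansions for smooth functions in a fixed dimension go back to [10] and [1]. Götze [9] obtained them in Banach spaces, where his $O(n^{-1})$ remainder uses six bounded derivatives and four moments. Stein's method for even functions was developed in [4] and [6]. The refined estimates of [8] use six derivatives in general, and four when $\Sigma$ is invertible, with constants then involving $\Sigma^{-1/2}$. Better bounds for particular chi-square statistics are given in [5] and [7]. For bounded summands, Zhai [11] showed that the Wasserstein rate is $\sqrt{d/n}$ up to a logarithm.

The closest earlier lower bounds are those of Bentkus and Götze [2]. They showed that in infinite dimensions the three derivatives behind the $n^{-1/2}$ rate cannot in general be reduced, and they treated smooth functionals as well as sets. We have seen only the summary of [2], and we claim no priority for the qualitative statement that six derivatives are needed when the dimension is unrestricted. Our contribution is the exact order at every finite $n$ and $d$, which we have not found in the literature.

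To describe it, put $q=\min\{d,n\}$, $\gamma(s)=1-\frac{(s-2)^2}{2(s-1)}$ and
$$\mu_s=\frac{q^{(3-s)_+/2}}{\sqrt n},\qquad \rho_s=\frac{q^{(4-s)_+/2}}{n},\qquad
\kappa_s=\begin{cases}\min\{q^{\gamma(s)}/n,\ \mu_s\},&2<s<3,\\ \min\{d^{(6-s)/4}/n,\ n^{-s/6}\},&3\le s\le6,\\ 1/n,&s>6.\end{cases}$$
Comparing exponents shows that $\rho_s\le\kappa_s\le\mu_s$. In Theorem 3.1, we prove that for every $s>2$,
$$\mathcal E_s^{\rm all}\asymp\mu_s,\qquad \mathcal E_s^{\rm even}\asymp\kappa_s,\qquad \mathcal E_s^{\rm mom}\asymp\rho_s,$$
with constants depending only on $s$. The middle relation is the main result. The other two use more familiar arguments and are included for comparison. For $d\le n$ and integer $s$, the orders are as follows.

| $s$ | no further assumption | $f$ even | third moments vanish |
|---|---|---|---|
| 3 | $n^{-1/2}$ | $\min\{d^{3/4}/n,\ n^{-1/2}\}$ | $d^{1/2}/n$ |
| 4 | $n^{-1/2}$ | $\min\{d^{1/2}/n,\ n^{-2/3}\}$ | $1/n$ |
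| 5 | $n^{-1/2}$ | $\min\{d^{1/4}/n,\ n^{-5/6}\}$ | $1/n$ |
| 6 | $n^{-1/2}$ | $1/n$ | $1/n$ |

### 1.2 Elements of the method

We first replace $\mathbf W$ by an infinitely divisible vector with the same first three moments and a Gaussian component. Matching moments with a law that has a Gaussian component is a device used by Zhilova [12]. Evenness then removes the term that is linear in the third cumulant, and a product of two error operators remains.

Each factor can be bounded by $n^{-1/2}$ at the cost of three derivatives, or, after Gaussian smoothing, by $\sqrt{d/n}$ at the cost of one. The second bound is a relative of Lemma 1.6 of [11] and of the Hermite expansions of [3]. We interpolate between the two bounds after applying one factor to $f$. This avoids having to smooth $f$ itself with dimension-free constants.

The lower bounds come from multinomial counts. For $3\le s\le6$, the extremal function is a dilation of $\cos(\sum_jw_j^3)\exp(-\sum_jw_j^4)$.

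### 1.3 Outline of the paper

In Section 2, we prove the upper bounds, first for bounded summands (Theorems 2.1 and 2.2) and then under a fourth moment condition (Theorem 2.3). In Section 3, we construct the examples, deduce the exact orders (Theorem 3.1) and apply them to the bound of [6] (Corollary 3.2).

## 2. General bounds for $\Delta(f)$

### 2.1 Preliminary lemmas

Unless stated otherwise, $c$ and $C$ are positive constants depending at most on $s$. Put $\xi_i=\mathbf X_i/\sqrt n$, $\varepsilon=n^{-1/2}$ and $\delta=\sqrt{d/n}$. Let $(\xi_i')$ be an independent copy of $(\xi_i)$.

Our upper bounds are non-decreasing in $d$, so by restricting $f$ to the range of $\Sigma$ we may assume that $\Sigma$ is invertible. By convolving with an even mollifier, we may also assume that $f\in C_b^\infty$, meaning that $f$ and all its derivatives are bounded.

All operators below are built from translations and derivatives, so they preserve $C_b^\infty$ and commute with each other. An *averaging operator* has the form $u\mapsto\mathbb Eu(\cdot+\mathbf Y)$, and it increases none of the seminorms $[\cdot]_s$. We write $G_A$ for the case $\mathbf Y\sim{\rm MVN}(\mathbf 0,A)$. Let $\partial_x=\langle x,\nabla\rangle$. For an operator $V$, let $\zeta_s(V)$ be the least constant such that $[Vu]_0\le\zeta_s(V)[u]_s$ for all $u\in C_b^\infty$.

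The second part of our first lemma is the Landau–Kolmogorov inequality. We include the proof to show that the constant is dimension-free.

**Lemma 2.1.** *Let $u\in C_b^\infty$ and let $k\ge1$ be an integer.*

*(i) If $V$ is linear and commutes with translations and derivatives, then $[Vu]_{s-k}\le\zeta_k(V)[u]_s$ for $s\ge k$.*

*(ii) If $0\le a\le k\le b$ and $a<b$, then*
$$[u]_k\le C[u]_a^{(b-k)/(b-a)}[u]_b^{(k-a)/(b-a)},$$
*where $C$ depends only on $a$ and $b$.*

*Proof.* (i) The case $s=k$ is the definition. Otherwise write $s-k=m+\alpha$. For points $x,y$ and unit vectors $v_1,\dots,v_m$, set
$$u^*=\partial_{v_1}\cdots\partial_{v_m}\{u(x+\cdot)-u(y+\cdot)\}.$$
Then $[u^*]_k\le[u]_s|x-y|^\alpha$. The claim follows from $|Vu^*(0)|\le\zeta_k(V)[u^*]_k$.

(ii) We may assume $a<k<b$. By polarisation and restriction to lines, it suffices to bound $u^{(k)}(0)$ when $d=1$. Choose finitely many numbers $c_j$ with $\sum_jc_jp(j)=p^{(k)}(0)$ for every polynomial $p$ of degree less than $b$. This sum vanishes when the degree is less than $a$. Taylor's theorem therefore gives, for $t>0$,
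$$\Big|\sum_jc_ju(jt)-t^ku^{(k)}(0)\Big|\le Ct^b[u]_b,\qquad\Big|\sum_jc_ju(jt)\Big|\le Ct^a[u]_a.$$
Combine these and optimise over $t$. ∎

**Lemma 2.2.** *Suppose $|\mathbf X_i|\le1$. For $k\in\{3,4\}$, $2<s\le k$ and $t>0$,*
$$\sum_{i=1}^n\mathbb E\sup_{|y|\le\varepsilon}[\partial_y^2\partial_{\xi_i}^{k-2}G_{t\Sigma}u]_0\le C\varepsilon^{s-2}(\delta/\sqrt t)^{k-s}[u]_s.$$

*Proof.* Write $s=m+\alpha$, so that $2\le m\le k-1$. Fix $x\ne0$ and $y$ with $|x|,|y|\le\varepsilon$. The function $u^*=\partial_y^2\partial_x^{m-2}u$ satisfies $[u^*]_\alpha\le\varepsilon^m[u]_s$.

Let $\lambda=\lambda(x)=|(t\Sigma)^{-1/2}x|$. Then $(t\Sigma)^{1/2}\mathbf Z=Nx/\lambda+\mathbf Z'$, where $N$ is standard normal and independent of $\mathbf Z'$. Put $j=k-m\ge1$ and integrate by parts $j$ times in $N$. As the Hermite polynomial ${\rm He}_j(N)$ has mean zero,
$$\partial_x^jG_{t\Sigma}u^*(w)=\lambda^j\,\mathbb E\big[{\rm He}_j(N)\{u^*(w+Nx/\lambda+\mathbf Z')-u^*(w+\mathbf Z')\}\big].$$
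In absolute value, this is at most $C\varepsilon^s\lambda^{k-s}[u]_s$.

Finally, $\sum_i\mathbb E\lambda(\xi_i)^2=d/t$ and $0\le k-s<2$. Jensen's inequality gives $\sum_i\mathbb E\lambda(\xi_i)^{k-s}\le n(\delta/\sqrt t)^{k-s}$, and $n\varepsilon^s=\varepsilon^{s-2}$. ∎

We now introduce the infinitely divisible approximation. Let
$$L_iu=\tfrac18\mathbb E[u(\cdot+2\xi_i)-u]+\tfrac14\mathbb E\partial_{\xi_i}^2u,\qquad L=\sum_iL_i,$$
$$B=\tfrac12\sum_i\mathbb E\partial_{\xi_i}^2,\qquad T=\tfrac16\sum_i\mathbb E\partial_{\xi_i}^3.$$
Then $e^{tB}=G_{t\Sigma}$, and $e^{tL}$ is $G_{t\Sigma/2}$ times a compound Poisson averaging operator. Since $\mathbb E\xi_i=0$, the difference $K=L-B$ is
$$Ku=\tfrac18\sum_i\mathbb E\big[u(\cdot+2\xi_i)-u-2\partial_{\xi_i}u-2\partial_{\xi_i}^2u\big].\tag{2.1}$$
Thus $K$ is a Taylor remainder after the quadratic term, and $K-T$ is the remainder after the cubic term.

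For $0\le t\le1$, set
$$H=G_{\Sigma/4},\qquad\Pi_t=\exp(\tfrac34B+tK),\qquad P_t=H\Pi_t.$$
The Gaussian part of $\Pi_t$ has covariance $(\frac34-\frac t2)\Sigma$, so $\Pi_t$ is $H$ times an averaging operator. Moreover $\frac{d}{dt}\Pi_t=K\Pi_t$, $P_0=G_\Sigma$ and $P_1=e^L$.

**Lemma 2.3.** *Suppose $|\mathbf X_i|\le1$. Then*

*(a) $|\mathbb Eu(\mathbf W)-P_1u(0)|\le C\rho_s[u]_s$ for $2<s\le4$;*

*(b) $\zeta_s(KH)\le C\mu_s$ for $2<s\le3$;*

*(c) $\zeta_s((K-T)H)\le C\rho_s$ for $3\le s\le4$, and also for $2<s<3$ if $d\le n$.*

*For $s=4$, parts (a) and (c) need only $n^{-1}\sum_i\mathbb E|\mathbf X_i|^4\le1$.*

*Proof.* In the stated ranges, $\mu_s=\varepsilon^{s-2}\min\{1,\delta\}^{3-s}$ and $\rho_s=\varepsilon^{s-2}\min\{1,\delta\}^{4-s}$.

By (2.1),
$$[Kv]_0\le C\sum_i\mathbb E[\partial_{\xi_i}^3v]_0,\qquad[(K-T)v]_0\le C\sum_i\mathbb E[\partial_{\xi_i}^4v]_0.\tag{2.2}$$
Taking $v=Hu$ and using Lemma 2.2 proves (b) and (c) when $\delta\le1$. Taylor's theorem also gives $\zeta_s(K)\le Cn\varepsilon^s$ for $2<s\le3$, and $\zeta_s(K-T)\le Cn\varepsilon^s$ for $3\le s\le4$. This covers $\delta>1$.

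For (a), we use a continuous form of Lindeberg's replacement. Let $M_iu=\mathbb Eu(\cdot+\xi_i)-u$ and
$$Q_t=e^{tL}\prod_i\big(I+(1-t)M_i\big).$$
Each factor is an averaging operator, $Q_0u(0)=\mathbb Eu(\mathbf W)$ and $Q_1=P_1$. Differentiating gives
$$\frac{d}{dt}Q_t=\sum_iR_{i,t}\,e^{tL}\prod_{j\ne i}\big(I+(1-t)M_j\big),\qquad R_{i,t}=L_i-M_i+(1-t)L_iM_i.$$
Hence
$$|\mathbb Eu(\mathbf W)-P_1u(0)|\le\int_0^1\sum_i[R_{i,t}G_{t\Sigma/2}u]_0\,dt.\tag{2.3}$$
The Taylor expansions of $L_i$ and $M_i$ both begin with $\frac12\mathbb E\partial_{\xi_i}^2+\frac16\mathbb E\partial_{\xi_i}^3$. Therefore
$$[R_{i,t}v]_0\le C\,\mathbb E[\partial_{\xi_i}^4v]_0+C\,\mathbb E[\partial_{\xi_i'}^2\partial_{\xi_i}^2v]_0.\tag{2.4}$$
By Lemma 2.2, the right-hand side of (2.3) is at most
$$C\varepsilon^{s-2}\delta^{4-s}[u]_s\int_0^1t^{-(4-s)/2}\,dt.$$
The integral is finite because $s>2$. This proves (a) when $\delta\le1$.

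For $\delta>1$, note that $R_{i,t}$ annihilates polynomials of degree at most three. Also, $|R_{i,t}v(w)|\le C\sup(|v|+\varepsilon^2\|D^2v\|)$, the supremum being over the ball of radius $3\varepsilon$ about $w$. Subtracting the Taylor polynomial of $v$ at $w$ gives $[R_{i,t}v]_0\le C\varepsilon^s[v]_s$, and (a) follows from (2.3).

The last assertion follows from (2.2)–(2.4), because $\sum_i(\mathbb E|\xi_i|^2)^2\le\sum_i\mathbb E|\xi_i|^4\le n^{-1}$. ∎

For a Borel set $S$, let $K_S$ be the operator obtained by inserting $\mathbf 1\{\xi_i\in S\}$ in the expectation in (2.1). Put $J_b=G_{b^2I_d}$. The next lemma needs only second moments.

**Lemma 2.4.** *If $b>0$ and $S\subseteq\{x:|x|\le b\}$, then*
$$\zeta_1(J_bK_SH)\le Cb\sqrt d,\qquad\zeta_1(I-J_b)\le b\sqrt d.$$

*Proof.* The second bound holds because $\mathbb E|b\mathbf Z|\le b\sqrt d$.

For the first, let $A=\Sigma/4+b^2I_d$ and $v=G_Au=J_bHu$. With $y_i=2\xi_i\mathbf 1\{\xi_i\in S\}$,
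$$K_Sv(w)=\frac18\int_0^1\sum_i\mathbb E\big[\partial_{y_i}v(w+\tau y_i)-\partial_{y_i}v(w)-\tau\partial_{y_i}^2v(w)\big]\,d\tau.$$
Put $z_i=A^{-1/2}y_i$, so that $|z_i|\le2$, and let
$$\chi(z,\mathbf Z)=e^{\langle z,\mathbf Z\rangle-|z|^2/2}-1-\langle z,\mathbf Z\rangle.$$
Shifting the Gaussian variable gives
$$K_Sv(w)=\frac18\int_0^1\mathbb E\langle\nabla u(w+A^{1/2}\mathbf Z),\mathbf V_\tau\rangle\,d\tau,\qquad\mathbf V_\tau=\sum_i\mathbb E[y_i\chi(\tau z_i,\mathbf Z)\mid\mathbf Z].$$
For $|z|,|z'|\le2$,
$$0\le\mathbb E\chi(z,\mathbf Z)\chi(z',\mathbf Z)=e^{\langle z,z'\rangle}-1-\langle z,z'\rangle\le C\langle z,z'\rangle^2.$$
Expanding $|\mathbf V_\tau|^2$ with the independent copy, and using $|y_i|\le2b$, we obtain
$$\mathbb E|\mathbf V_\tau|^2\le Cb^2\sum_{i,j}\mathbb E\langle\xi_i,A^{-1}\xi_j'\rangle^2=Cb^2\,{\rm tr}\big((A^{-1}\Sigma)^2\big).$$
The eigenvalues of $A^{-1}\Sigma$ lie in $[0,4]$, so the trace is at most $16d$. The Cauchy–Schwarz inequality completes the proof. ∎

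### 2.2 Approximation theorems for bounded summands

By Lemma 2.1(ii), $[f]_k\le C\|f\|_s$ for every integer $k\le s$. When $s$ exceeds the range of a part of Lemma 2.3, we apply that part at its upper endpoint.

**Theorem 2.1.** *Let $s>2$ and $|\mathbf X_i|\le1$. Then $|\Delta(f)|\le C\mu_s\|f\|_s$. If all third moments of the $\mathbf X_i$ vanish, then $|\Delta(f)|\le C\rho_s\|f\|_s$.*

*Proof.* We have $P_1-P_0=\int_0^1KH\Pi_t\,dt$. The first bound follows from Lemma 2.3(a) and (b). If the third moments vanish, then $T=0$, and we use (c) in place of (b). This leaves only the case $s<3$, $d>n$, in which $\rho_s=\mu_s$. ∎

**Theorem 2.2.** *Let $s>2$ and $|\mathbf X_i|\le1$. If $f$ is even, then $|\Delta(f)|\le C\kappa_s\|f\|_s$.*

*Proof.* We may assume $s\le6$ and $\|f\|_s\le1$. If $s<3$ and $d>n$, then $\kappa_s=\mu_s$ and Theorem 2.1 applies, so we exclude this case.

Put $U_t=\Pi_t-\Pi_0=\int_0^tK\Pi_\tau\,d\tau$. Lemma 2.3(b) gives $\zeta_3(U_t)\le C\varepsilon$. As $U_t$ is also a difference of two averaging operators, Lemma 2.4 gives
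$$\zeta_1(U_t)\le\zeta_1(J_\varepsilon U_t)+2\zeta_1(I-J_\varepsilon)\le C\delta.$$
By Lemma 2.1(i),
$$[U_tf]_s\le2,\qquad[U_tf]_{s-1}\le C\delta,\qquad[U_tf]_{s-3}\le C\varepsilon,\tag{2.5}$$
the last bound being for $s\ge3$.

For either $J=I$ or $J=J_\varepsilon$, we have the identity
$$P_1-P_0=JKP_0+(I-J)HU_1+\int_0^1JKHU_t\,dt.$$
The function $JP_0f$ is even, so $TJP_0f(0)=0$. Lemma 2.3(c) therefore gives $|JKP_0f(0)|\le C\rho_s$. We bound the other terms by Lemma 2.3(b) when $J=I$, and by Lemma 2.4 when $J=J_\varepsilon$. Together with Lemma 2.3(a), this yields
$$|\Delta(f)|\le C\rho_s+C\min\Big\{\varepsilon\sup_t[U_tf]_3,\ \delta\sup_t[U_tf]_1\Big\}.\tag{2.6}$$

It remains to apply Lemma 2.1(ii) to (2.5). For $3\le s\le6$, interpolation between the orders $s-3$ and $s$ gives
$$\varepsilon[U_tf]_3\le C\varepsilon\cdot\varepsilon^{(s-3)/3}=Cn^{-s/6}.\tag{2.7}$$
For $4\le s\le6$, interpolation between $s-3$ and $s-1$ gives
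$$\varepsilon[U_tf]_3\le C\varepsilon\cdot\varepsilon^{(s-4)/2}\delta^{(6-s)/2}=Cd^{(6-s)/4}/n.\tag{2.8}$$
For $3\le s\le4$, the same two orders give
$$\delta[U_tf]_1\le C\delta\cdot\varepsilon^{(s-2)/2}\delta^{(4-s)/2}=Cd^{(6-s)/4}/n.$$

Finally, let $2<s<3$ and $d\le n$. By Lemma 2.3(b), $[U_tf]_0\le C\mu_s=C\delta d^{-(s-2)/2}$. Interpolation between $0$ and $s-1$ gives
$$\delta[U_tf]_1\le C\delta\cdot\mu_s^{(s-2)/(s-1)}\delta^{1/(s-1)}=Cd^{\gamma(s)}/n.$$
The alternative bound $C\mu_s$ comes from Theorem 2.1. Since $\rho_s\le\kappa_s$, the result follows from (2.6) in every case. ∎

### 2.3 Relaxing the condition that the summands are bounded

For $s\ge4$, fourth moments are enough. We add the jumps in increasing order of size, so that Lemma 2.4 is applied only to jumps at or below the current scale. We also keep the term that evenness would remove.

**Theorem 2.3.** *Let $4\le s\le6$ and suppose that $n^{-1}\sum_i\mathbb E|\mathbf X_i|^4\le1$. Then, for every $f$ with $\|f\|_s<\infty$,*
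$$\Big|\Delta(f)-\frac1{6n^{3/2}}\sum_{i=1}^n\mathbb E\,D^3f(\Sigma^{1/2}\mathbf Z)[\mathbf X_i,\mathbf X_i,\mathbf X_i]\Big|\le C\min\Big\{\frac{d^{(6-s)/4}}n,\ n^{-s/6}\Big\}\|f\|_s.$$
*The subtracted term is zero when $f$ is even.*

*Proof.* Let $\|f\|_s\le1$. The subtracted term is $TP_0f(0)$. By Lemma 2.3(a) and (c) with $s=4$, it suffices to bound $(P_1-P_0-KP_0)f(0)$.

Let $S_0=\{|x|\le\varepsilon\}$, and let $S_l=\{2^{l-1}\varepsilon<|x|\le2^l\varepsilon\}$ for $l\ge1$. Write $K_l=K_{S_l}$. Taylor's theorem and the moment condition give
$$\sum_{l\ge0}2^l\zeta_3(K_l)\le C\sum_i\mathbb E|\xi_i|^3(1+|\xi_i|/\varepsilon)\le C\varepsilon.\tag{2.9}$$
For $l\le t\le l+1$, define
$$\widetilde\Pi_t=\exp\big(\tfrac34B+K_0+\dots+K_{l-1}+(t-l)K_l\big),\qquad\widetilde U_t=\widetilde\Pi_t-\widetilde\Pi_0.$$
The exponent generates a compound Poisson process with drift, plus a Brownian motion of covariance at least $\Sigma/4$. So $\widetilde\Pi_t$ is $H$ times an averaging operator, and its derivative on $(l,l+1)$ is $K_l\widetilde\Pi_t$. Also, $H\widetilde\Pi_0=P_0$ and $H\widetilde\Pi_tf\to P_1f$ as $t\to\infty$. Hence
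$$(P_1-P_0-KP_0)f=\sum_{l\ge0}\int_l^{l+1}K_lH\widetilde U_tf\,dt.\tag{2.10}$$

By (2.9), $\zeta_3(\widetilde U_t)\le C\varepsilon$. For $j\le l$, the operator $J_{2^l\varepsilon}$ is $J_{2^j\varepsilon}$ times an averaging operator. For $t\le l+1$, Lemma 2.4 therefore gives
$$\zeta_1(\widetilde U_t)\le\sum_{j\le l}\zeta_1(J_{2^j\varepsilon}K_jH)+2\zeta_1(I-J_{2^l\varepsilon})\le C2^l\delta.$$
Thus (2.5) holds for $\widetilde U_t$ with $2^l\delta$ in place of $\delta$. Since $(6-s)/2\le1$, the interpolations (2.7) and (2.8) yield $\varepsilon[\widetilde U_tf]_3\le C2^l\kappa_s$. Substituting this in (2.10) and summing with (2.9) proves the theorem. ∎

## 3. Lower bounds from multinomial counts

### 3.1 Two even statistics

Consider $n$ independent trials over $3r$ equally likely classes, arranged in $r$ triples. Let $O_{j,1},O_{j,2},O_{j,3}$ be the counts in the $j$-th triple, and form the contrasts
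$$W_j=\frac{2O_{j,1}-O_{j,2}-O_{j,3}}{\sqrt{6n}},\qquad1\le j\le r.$$
The summands are i.i.d. copies of $\eta\mathbf e$. Here $\mathbf e$ is a uniformly chosen coordinate vector of $\mathbb R^r$, and $\eta$ is independent of $\mathbf e$, with
$$\mathbb P(\eta=2/\sqrt6)=\tfrac13,\qquad\mathbb P(\eta=-1/\sqrt6)=\tfrac23.$$
Thus $|\eta|\le1$, $\mathbb E\eta=0$, $\mathbb E\eta^2=1/3$ and $\beta:=\mathbb E\eta^3/6>0$.

An example in $\mathbb R^r$ gives one in $\mathbb R^d$ for every $d\ge r$, by adding zero coordinates that the function ignores. In this section, we write $\delta=\sqrt{r/n}$ and let $N\sim N(0,1/3)$.

We use the even functions
$$F_1(w)=\cos\Big(\omega^3\sum_{j=1}^rw_j^3\Big)\exp\Big(-\omega^4\sum_{j=1}^rw_j^4\Big),\qquad\omega=r^{1/4},$$
$$F_2(w)=\cos\Big(\frac\omega r\sum_{j=1}^r\sin(\sqrt r\,w_j)\Big),\qquad1\le\omega\le r^{1/4}.$$

**Lemma 3.1.** *We have $\|F_1\|_s\le C\omega^s$ for all $s>0$, and $\|F_2\|_s\le C(\omega r^{(s-2)/2}+\omega^s)$ for $2<s<3$. Both functions satisfy $[F]_4\le C\omega r$.*

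*Proof.* Write $F_1(w)={\rm Re}\,\Psi(\omega w)$, where $\Psi(x)=\exp(\mathrm i\sum_jx_j^3-\sum_jx_j^4)$. Let $R=(\sum_jx_j^4)^{1/4}$. The gradient of the exponent has norm at most $3R^2+4R^3$. Its higher derivatives are diagonal, with entries at most $C(1+R)^2$. A diagonal form of order at least two has norm at most the largest modulus of its entries. Hence
$$\|D^m\Psi\|\le C_m(1+R)^{3m}e^{-R^4}\le C_m',$$
uniformly in $r$. Scaling gives $\|F_1\|_s\le C\omega^s$, and in particular $[F_1]_4\le Cr$.

Write $F_2={\rm Re}\,e^{\mathrm i\Phi}$, with $\Phi$ the argument of the cosine. Then $[\Phi]_1\le\omega$, and $[\Phi]_m\le\omega r^{(m-2)/2}$ for integers $m\ge2$. The chain rule gives
$$[F_2]_4\le C(\omega^4+\omega^2\sqrt r+\omega r)\le C\omega r.$$
Next,
$$D^2e^{\mathrm i\Phi}=\mathrm ie^{\mathrm i\Phi}D^2\Phi-e^{\mathrm i\Phi}D\Phi\otimes D\Phi.$$
The first term is bounded by $\omega$ and has Lipschitz constant at most $C\omega\sqrt r$. The second is bounded by $\omega^2$ and has Lipschitz constant at most $C\omega^3$. Their Hölder constants of order $s-2$ are therefore at most $C\omega r^{(s-2)/2}$ and $C\omega^s$. ∎

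**Lemma 3.2.** *There are absolute constants $\omega_0\ge1$, $c_0\in(0,1]$ and $c>0$ such that, for $F=F_1$ or $F=F_2$,*
$$|\Delta(F)|\ge c\,\omega^2\delta^2\qquad\text{whenever}\quad\omega_0\le\omega\le c_0/\delta.$$

*Proof.* The assumptions imply $r\ge\omega_0^4$ and $\delta\le1/\omega_0$. By taking $\omega_0$ large, we may thus assume that $r$ is large and $\delta$ is small.

For these summands, $B$ and $K$ are sums of $r$ identical operators, each acting on one coordinate. So $P_t$ averages over a vector with i.i.d. coordinates. In the variable $y=\sqrt r\,w_j$, the one-coordinate part of $K$ is
$$\mathcal K\phi=\frac1{8\delta^2}\mathbb E\big[\phi(\cdot+2\delta\eta)-\phi-2\delta\eta\phi'-2\delta^2\eta^2\phi''\big].$$
Taylor's theorem gives
$$[\mathcal K\phi-\beta\delta\phi''']_0\le C\delta^2[\phi]_4,\qquad[\mathcal K^2\phi]_0\le C\delta^2[\phi]_6.$$
The one-coordinate part $p_t$ of $P_t$ satisfies $p_1=p_0+\mathcal Kp_0+\int_0^1(1-t)\mathcal K^2p_t\,dt$. Therefore, for real $\phi\in C_b^\infty(\mathbb R)$,
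$$p_1\phi(0)=\mathbb E\phi(N)+\beta\delta\,\mathbb E\phi'''(N)+O\big(\delta^2([\phi]_4+[\phi]_6)\big).\tag{3.1}$$

Put $\theta=\omega/r$, so that $r^{-1}\le\theta\le r^{-3/4}$. We have $F(w)={\rm Re}\prod_j\phi(\sqrt r\,w_j)$, where
$$\phi(y)=\exp(\mathrm i\theta y^3-y^4/r)\ \text{ for }F_1,\qquad\phi(y)=\exp(-\mathrm i\theta\sin y)\ \text{ for }F_2.$$
In both cases $\phi=\phi_1+\mathrm i\phi_2$, with $\phi_1$ even and $\phi_2$ odd, and
$$\begin{aligned}&a:=\mathbb E\phi_1(N)=1+O(1/r),&&[\phi_1]_4+[\phi_1]_6\le C/r,\\&\mathbb E\phi_2'''(N)\asymp\theta,&&[\phi_2]_4+[\phi_2]_6\le C\theta.\end{aligned}\tag{3.2}$$
To check (3.2) for $F_1$, write $\phi(y)=\psi(r^{-1/4}y)$ with $\psi(x)=e^{\mathrm ix^3-x^4}$. All derivatives of $\psi$ are bounded, ${\rm Re}\,\psi(x)=1+O(x^4)$, and ${\rm Im}\,\psi'''(x)=6+O(|x|)$. For $F_2$, we have $\phi_1=1+O(\theta^2)$ and $\phi_2=-\theta\sin y+O(\theta^3)$, uniformly and together with six derivatives, while $\mathbb E\cos N>0$.

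Let $z=p_1\phi(0)$. By (3.1), (3.2) and parity,
$${\rm Re}\,z=a+O(\delta^2/r),\qquad{\rm Im}\,z\asymp\theta\delta.$$
Since $\theta^2\le1/r$, it follows that
$$|z|^r=a^r(1+O(\delta^2)),\qquad r\arg z\asymp\omega\delta,\qquad c\le a^r\le1.$$
Choose $c_0$ so small that $r\arg z\le1$. Using $\cos x\le1-x^2/4$ on $[0,1]$, we obtain
$$P_0F(0)-P_1F(0)=a^r-|z|^r\cos(r\arg z)\ge c\omega^2\delta^2-C\delta^2.$$
By Lemmas 2.3(a) and 3.1,
$$|\mathbb EF(\mathbf W)-P_1F(0)|\le C[F]_4/n\le C\omega\delta^2.$$
Thus $-\Delta(F)\ge(c\omega^2-C\omega)\delta^2$, which proves the lemma once $\omega_0$ is large enough. ∎

### 3.2 The exact rates of convergence

**Theorem 3.1.** *Let $s>2$. For all $n,d\ge1$,*
$$\mathcal E_s^{\rm even}(n,d)\asymp\kappa_s,\qquad\mathcal E_s^{\rm all}(n,d)\asymp\mu_s,\qquad\mathcal E_s^{\rm mom}(n,d)\asymp\rho_s,$$
*with constants depending only on $s$. The lower bounds hold with identically distributed summands and infinitely differentiable functions. In particular, the order in Theorem 2.3 is also best possible.*

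*Proof.* The upper bounds are Theorems 2.1 and 2.2.

First take $d=1$, symmetric $\pm1$ summands and $f=\cos$. Since $\log\cos x\le-x^2/2-x^4/12$ on $[0,1]$,
$$|\Delta(f)|=e^{-1/2}-\cos^n(n^{-1/2})\ge c/n.\tag{3.3}$$
Hence all three worst-case errors are at least $c/n$. This settles the even case for $s\ge6$.

*Even functions, $3\le s<6$.* Take $r=\min\{d,\lfloor c_0^{4/3}n^{2/3}\rfloor\}$. If $r<\omega_0^4$, then $\min\{d,n^{2/3}\}\le C$ and (3.3) suffices. Otherwise, $\omega=r^{1/4}$ satisfies the conditions of Lemma 3.2. With Lemma 3.1, this gives
$$\mathcal E_s^{\rm even}\ge\frac{|\Delta(F_1)|}{\|F_1\|_s}\ge c\,\omega^{2-s}\delta^2=c\,\frac{r^{(6-s)/4}}n\ge c\kappa_s.$$

*Even functions, $2<s<3$.* Put $b=\frac{s-2}{2(s-1)}<\frac14$ and take $r=\min\{d,\lfloor(c_0/\omega_0)^2n\rfloor\}$. If $r^b<\omega_0$, then $q\le C$ and (3.3) suffices. Otherwise $r\asymp q$, and $\omega=\min\{r^b,c_0/\delta\}$ satisfies the conditions of Lemma 3.2. Also $\omega^s\le\omega r^{(s-2)/2}$. Hence
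$$\mathcal E_s^{\rm even}\ge\frac{|\Delta(F_2)|}{\|F_2\|_s}\ge c\,\omega\delta^2r^{-(s-2)/2}\ge c\min\Big\{\frac{r^{\gamma(s)}}n,\frac{r^{(3-s)/2}}{\sqrt n}\Big\}\ge c\kappa_s.$$

*The other two errors.* Keep the summands $\eta\mathbf e$, but let $\eta$ be any centred variable with $|\eta|\le1$ and moments $m_k=\mathbb E\eta^k$. For small $\delta$,
$$\begin{aligned}\mathbb Ee^{\mathrm i\sqrt rW_1}&=\Big(1+\frac{\mathbb Ee^{\mathrm i\delta\eta}-1}r\Big)^n\\&=\exp\Big(-\frac{m_2}2-\frac{\mathrm im_3}6\delta+\Big(\frac{m_4}{24}-\frac{m_2^2}{8r}\Big)\delta^2+O(\delta^3)\Big).\end{aligned}$$
The corresponding Gaussian expectation is $e^{-m_2/2}$. The real and imaginary parts of $r^{-s/2}\sum_je^{\mathrm i\sqrt rw_j}$ have $\|\cdot\|_s\le C$, since their derivatives of order at least two are diagonal.

With the $\eta$ of Section 3.1, the imaginary part gives
$$\mathcal E_s^{\rm all}\ge c\,r^{1-s/2}\delta=c\,r^{(3-s)/2}n^{-1/2}.$$
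Now let $\eta$ equal $1$ and $-1$ with probability $1/8$ each, and $0$ otherwise. All third moments then vanish, and the coefficient of $\delta^2$ is at least $1/384$. The real part gives
$$\mathcal E_s^{\rm mom}\ge c\,r^{1-s/2}\delta^2=c\,r^{(4-s)/2}n^{-1}.$$
These two bounds hold for $1\le r\le\min\{d,c_1n\}$, where $c_1>0$ is absolute. Take the largest such $r$ when its exponent is positive, and $r=1$ otherwise. If $c_1n<1$, use (3.3). ∎

We finish by returning to the bound of [6]. A function $g$ belongs to the class $C_P^m(\mathbb R^d)$ of that paper, with constant dominating function $P\equiv A$, if its partial derivatives of each order $1\le k\le m$ are bounded by $A^{k/m}$. Suppose that $h(x)=x$ and $\sum_j|X_{ij}|\le1$. Summing over the indices in Theorem 2.4 of [6] shows that its right-hand side is then at most $A/n$, in every dimension.

**Corollary 3.2.** *Theorem 2.4 of [6] becomes false if $C_P^6(\mathbb R^d)$ is replaced by $C_P^5(\mathbb R^d)$, even after its right-hand side is multiplied by any absolute constant.*

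*Proof.* For large $n$, use the summands of Section 3.1 with $d=r=\lfloor c_0^{4/3}n^{2/3}\rfloor$. They satisfy $\sum_j|X_{ij}|\le1$. By Lemma 3.1, the even function $g=\omega^{-5}F_1$ lies in $C_P^5(\mathbb R^d)$, with $P\equiv A$ an absolute constant. Lemma 3.2 gives $|\Delta(g)|\ge cn^{-5/6}$, which is not $O(n^{-1})$. ∎

**Remark 3.3.**

1. The orders in Theorem 3.1 are worst cases over a class of functions. Particular statistics can do better, and we do not determine how smooth $h$ must be when $g$ is a fixed statistic such as Pearson's.

2. Our upper bounds assume bounded derivatives, whereas [6] allows polynomial growth. The lower bounds show that the obstruction is already present without such growth.

3. We have not treated $s\le2$. At $s=2$, the integral used to bound (2.3) diverges, so the argument does not give the exact order there.
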